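# Order-optimal tilings for convex over-approximation of attainable sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete abstractions of nonlinear systems are often computed by enclosing the attainable sets of polyhedral quantizer cells in convex sets. On a regular grid the error is quadratic in the cell size, so accuracy $\varepsilon$ costs on the order of $\varepsilon^{-n/2}$ half-spaces in dimension $n\ge2$. We determine the cost when the cells may be any convex polytopes that tile a box. For the method based on strongly convex supersets, with a fixed small bound on the cell diameters, the least number of half-spaces has the exact order $\varepsilon^{-(n-1)/2}\log(1/\varepsilon)$. For invertible $C^2$ systems with finitely many inputs and a fixed memory span, under a curvature condition at one point, this order is also optimal for the total number of facets of the cells, however the convex enclosures are obtained. In the plane it is then optimal for the number of cells. We verify the condition for a pendulum on a cart. The same arguments show that the residual set of any packing by strongly convex bodies of a common radius has positive Hausdorff measure for the gauge $t^{n-1}/\log(1/t)$, and that this gauge is sharp.

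**Index Terms.** Discrete abstraction, attainable set, polyhedral over-approximation, strong convexity, quantizer design, packing, Hausdorff measure.

## I. Introduction

Finite state models make the synthesis of controllers for continuous plants accessible to discrete algorithms [2]. To obtain such a model of a system
$$x_{k+1}=G(x_k,u_k),\tag{1}$$
one divides an operating range in $\mathbb R^n$ into cells, over-approximates their attainable sets, and tests these approximations for intersection. Convex approximations keep the tests tractable. Their error produces spurious transitions, and the effort needed to reduce it limits the use of the approach.

In the method of Reißig [1], each polyhedral cell is embedded in a strongly convex set. The attainable sets of that superset are convex, by an extension of Polyak's convexity principle [3], so finitely many of its supporting half-spaces can be propagated under the dynamics. The error is quadratic in the size of the cell. Accuracy $\varepsilon$ is therefore reached on a regular grid with $O(\varepsilon^{-n/2})$ half-spaces.

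Later work has replaced half-spaces by supporting balls [4], used linearization with error bounds [5], and optimized the parameters of rectangular grids [6], [7]. To our knowledge, the exponent $n/2$ has not been improved for tilings. The smaller exponent $(n-1)/2$ is classical for the approximation of a single convex body [8], [9], and the computation of a single attainable set can likewise be confined to its boundary [10]. A tiling poses a different problem. A facet whose image bulges outward for one cell bulges inward for its neighbor.

In this paper we ask how many half-spaces are needed if the tiling may be chosen freely. For cells of diameter at most $s$, with $s$ small and $0<\varepsilon\le s^2$, the answer is
$$\Lambda(s,\varepsilon)=\frac1s\,\varepsilon^{-(n-1)/2}\,\frac{\log(1/\varepsilon)}{\log(1/s)},\tag{2}$$
up to constant factors. We construct tilings of a box that attain this bound and to which the algorithm of [1] applies unchanged. We prove that no tiling does better with that method. Under a curvature condition on (1), the cells must have at least a constant times $\Lambda$ facets in total, whichever convex over-approximations are used. For planar systems that satisfy the condition, and fixed $s$, the best error attainable with $M$ cells is of order $(\log M/M)^2$, compared with $1/M$ on a regular grid.

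The logarithm has a geometric origin. Adjacent strongly convex sets of size $t$ leave a gap whose thickness is mostly of order $t^2$ or more. Filling that gap replaces it by two gaps, and at best squares the thickness. The area of the boundaries thus doubles whenever $\log(1/\varepsilon)$ doubles.

This links our problem to the theory of packings. Balls that fill a domain have infinite total surface area [11], and the same is true of much more general sets [14]. Residual sets of disk packings have dimension greater than $1$ [12]. The closest result is due to Maio and Ntalampekos [13]. They show that the residual set of a planar packing by strictly convex sets never has $\sigma$-finite length, although it may have dimension $1$. For strongly convex bodies of a common radius, we determine the exact threshold between these two statements, in every dimension $n\ge2$.

Section II fixes notation. The tilings are constructed in Section III. Section IV contains the lower bounds and the result on packings. In Section V we apply the results to the pendulum of [1].

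## II. Preliminaries

### A. Basic notation

Throughout, $n\ge2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, $e_i$ for the coordinate vectors, and $\bar B(x,t)$ for closed balls. *Area* means $(n-1)$-dimensional measure. A set is *$t$-separated* if its points have mutual distances at least $t$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $s$, $\varepsilon$ or the tiling.

A *convex body* is a compact convex set with nonempty interior. A *supporting pair* of $\Omega\subseteq\mathbb R^n$ is a pair $(p,v)$ with $p\in\Omega$, $\|v\|=1$ and
$$\Omega\subseteq P(p,v):=\{x\mid\langle v,x-p\rangle\le0\}.$$
For a set $\Sigma$ of pairs, $P(\Sigma)$ is the intersection of the corresponding half-spaces.

A set is *$r$-convex* if it is the intersection of a nonempty family of closed balls of radius $r$. Closed balls of smaller radius are $r$-convex. If $\Omega$ is $r$-convex, $x,y\in\Omega$, and $(p,v)$ is a supporting pair, then
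$$\langle v,y-p\rangle\le-\frac{\|y-p\|^2}{2r},\qquad \bar B\Big(\frac{x+y}2,\frac{\|x-y\|^2}{8r}\Big)\subseteq\Omega.\tag{3}$$
See [4, Prop. 1.2] and [1, Appendix], respectively.

### B. Discrete-time systems

The operating range $K$ is a *box*, that is, a product of $n$ nondegenerate compact intervals. Statements about (1) use the following hypothesis.

**(H1)** The set $X\supseteq K$ is open, the input alphabet $U$ is finite, and each $G(\cdot,u)$ is a $C^2$-diffeomorphism of $X$ onto an open subset of $X$.

We fix a memory span $N$. Let $\mathcal F$ be the finite set of all maps $G(\cdot,u_{k-1})\circ\dots\circ G(\cdot,u_0)$ with $0\le k\le N$. Choose a compact convex neighborhood $K'\subseteq X$ of $K$. By Taylor's theorem there is $L_1>0$ such that
$$\|\Phi'(p)^{-1}(\Phi(x)-\Phi(p))-(x-p)\|\le L_1\|x-p\|^2\tag{4}$$
for all $x,p\in K'$ and $\Phi\in\mathcal F$. As in [1], half-spaces are propagated by the *complementary extension*
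$$\Phi^\lozenge(p,v)=\big(\Phi(p),(\Phi'(p)^{-1})^*v\big).$$

### C. Tilings and enclosures

A *tiling* is a finite family of full-dimensional convex polytopes, called *cells*, with disjoint interiors and union $K$. Its *mesh* is the largest diameter of a cell. Together with $2n$ half-spaces as overflow symbols, a tiling defines a quantizer.

**Definition II.1.** An *$(r,\varepsilon)$-enclosure* of a cell $\Delta$ consists of an $r$-convex set $\widehat\Delta$ and a finite set $\Sigma$ of supporting pairs of $\widehat\Delta$ such that
$$\Delta\subseteq\widehat\Delta\subseteq P(\Sigma)\subseteq\Delta+\bar B(0,\varepsilon).$$
The *cost* of a tiling with enclosures is the sum of the numbers $|\Sigma|$ over all cells. A tiling is *$\varepsilon$-accurate* if
$$\operatorname{conv}\Phi(\Delta)\subseteq\Phi\big(\Delta+\bar B(0,\varepsilon)\big)$$
for all cells $\Delta$ and all $\Phi\in\mathcal F$.

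The cost is the number of half-spaces that the algorithm of [1] propagates along each input sequence. Accuracy does not refer to any algorithm. It says that convex over-approximations with error $\varepsilon$ exist. Measuring the error in the image of $\Phi$ instead would change $\varepsilon$ only by a constant factor.

## III. Construction of quantizers

**Theorem III.1.** Let $K$ be a box and $r>0$. There are $s_0,C>0$ such that, whenever $0<s\le s_0$ and $0<\varepsilon\le s^2$, some tiling of mesh at most $s$ with $(r,\varepsilon)$-enclosures has the following properties.

(i) Its cost and the total number of facets of its cells are at most $C\Lambda(s,\varepsilon)$.

(ii) If (H1) holds, $r\le1/(2L_1)$, and $s_0$ is small enough for the given system, then for every cell $\Delta$ and every $\Phi\in\mathcal F$ the set $\Phi(\widehat\Delta)$ is convex and
$$\Phi(\Delta)\subseteq P(\Phi^\lozenge(\Sigma))\subseteq\Phi\big(\Delta+\bar B(0,4\varepsilon)\big).\tag{5}$$
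In particular, the tiling is $4\varepsilon$-accurate.

Inclusion (5) has a direct meaning for the abstraction. The algorithm of [1] accepts inputs $u_0,\dots,u_{k-1}$ and cells $\Delta_0,\dots,\Delta_k$, $k\le N$, only if the polyhedra propagated from these cells to time $k$ have a common point. By (5) and injectivity, there is then a trajectory of (1) with these inputs and with $\operatorname{dist}(x_j,\Delta_j)\le4\varepsilon$ for all $j\le k$.

We start from a grid of boxes. From each box we remove a convex core. We cut the thin remainder into much smaller curved boxes, and repeat. The scales are chosen so that the area grows by a factor $2+O(2^{-j})$ in step $j$.

### A. Walls and blocks

Put $\kappa=4/r$ and $\chi=9\kappa n$. Let $m_0$ be the power of $2$ for which $1/(4\chi m_0)$ lies in $(s/(2\sqrt n),s/\sqrt n\,]$, and define
$$m_{j+1}=m_j^2/2,\qquad d_j=\frac1{2^{j+2}\chi m_j},\qquad\tau_j=\chi d_j^2 .$$
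We take $s$ so small that $m_0\ge8$ and $21\kappa\sqrt n\,s\le1/2$. Then $m_j=2(m_0/2)^{2^j}$ is a multiple of $2^j$, and
$$d_{j+1}=d_j/m_j,\qquad 2\tau_j=2^{-(j+1)}d_{j+1},\qquad\tau_j=m_j^2\tau_{j+1}.\tag{6}$$

Let $0\le\delta\le d_0$. Let $q_1$ be the piecewise affine interpolant of $t\mapsto t^2$ with nodes $\delta\mathbb Z$, and let $q_1(t)=t^2$ if $\delta=0$. The function $q(x)=\sum_iq_1(x_i)$ is convex. The difference $q-\|\cdot\|^2$ has Lipschitz constant $\sqrt n\,\delta$, and
$$0\le q(x)-\|x\|^2\le n\delta^2/4.\tag{7}$$

A *wall* is a function $f(x)=\alpha+\langle a,x\rangle+\sigma q(x)$ with $|\sigma|\le\kappa$. We write $\sigma(f)=\sigma$, and call $Df(x):=a+2\sigma x$ its *slope*.

A *block* is a compact set $E$ together with walls $f_i,g_i$, $1\le i\le n$, such that
$$E=\{x\in O\mid g_i(x)\le0\le f_i(x)\text{ for all }i\}$$
for some open set $O$. We call $f_i$ and $g_i$ the lower and upper wall in direction $i$, and $f_i-g_i$ the *thickness* in that direction.

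The blocks of generation $0$ are obtained by dividing $K$ into boxes $\prod_i[\alpha_i,\beta_i]$ with side lengths in $[d_0/2,d_0]$. Their walls are $x_i-\alpha_i$ and $x_i-\beta_i$, and their diameters are at most $s$. All further steps take place within one such box $E_0$.

Call a wall $h$ *regular in direction $i$* if $\|Dh(x)-e_i\|\le16\kappa s$ at some point $x\in E_0$. On $E_0':=E_0+\bar B(0,s)$ its slope then differs from $e_i$ by at most $20\kappa s$, so $h(x)-x_i$ has Lipschitz constant $21\kappa s$ there. Hence $h$ is $2$-Lipschitz and strictly increasing in $x_i$ on $E_0'$, and its zero set in $E_0'$ is a null set. If $h_1,\dots,h_n$ are regular in directions $1,\dots,n$, then
$$\|x-y\|\le2\sqrt n\,\max_i|h_i(x)-h_i(y)|\qquad(x,y\in E_0').\tag{8}$$

Every block $E$ of generation $j$ will have the following two properties.

**(B1)** Its walls in direction $i$ satisfy $\|Dh-e_i\|\le8\kappa\sqrt n\sum_{k<j}d_k$ on $E$.

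**(B2)** All its thicknesses lie in $[5\tau_j,d_j]$ on $E$. In one direction $i_0$, the thickness is at most $2^{-j}d_j$ on $E$.

Both hold for $j=0$, since $5\tau_0=5d_0/(4m_0)\le d_0/2$. As $\sum_kd_k\le2s/\sqrt n$, the walls of a nonempty block with (B1) are regular. Since $0\le f_i\le f_i-g_i\le d_j$ on $E$, (8) gives $\operatorname{diam}E\le2\sqrt n\,d_j$.

### B. Peeling and cutting

**Proposition III.2.** Let $E$ be a nonempty block satisfying (B1) and (B2) for an index $j$ with $d_j\ge\delta$. Then $E$ is the union of a block called its *core* and $2n$ blocks called its *shells*, as follows.

(i) The lower walls of the core have $\sigma=-\kappa$, and its upper walls have $\sigma=\kappa$. All of them are regular.

(ii) Each shell has regular walls and thicknesses at most $d_j$, one of which is at most $2\tau_j$.

(iii) The shells can be cut into at most $2(1+(n-1)2^{-j})m_j^{n-1}$ blocks in total, each satisfying (B1) and (B2) for $j+1$.

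In both subdivisions, different pieces meet in null sets.

*Proof.* Write $\tau=\tau_j$, choose $z\in E$, and put $q_z(x)=q(x)-2\langle z,x\rangle+\|z\|^2$. By (7), $q_z\ge0$ everywhere, and $2\kappa q_z\le2\kappa(4n+n/4)d_j^2\le\tau$ on $E$. Define
$$\tilde f_i=f_i-(\kappa+\sigma(f_i))q_z-\tau,\qquad\tilde g_i=g_i+(\kappa-\sigma(g_i))q_z+\tau.$$
These are walls with $\sigma(\tilde f_i)=-\kappa$ and $\sigma(\tilde g_i)=\kappa$. The differences $f_i-\tilde f_i$ and $\tilde g_i-g_i$ are positive everywhere and lie in $[\tau,2\tau]$ on $E$. The slopes change by at most $4\kappa\operatorname{diam}E\le8\kappa\sqrt n\,d_j$ on $E$. So the new walls satisfy the bound in (B1) for $j+1$ on all of $E$.

Replace the $2n$ walls by the new ones, one at a time. When $f_i$ is replaced, the current block splits into two parts. The part where $\tilde f_i\ge0$ becomes the current block. The part where $\tilde f_i\le0$ is a shell. On that shell, the current upper wall $g\in\{g_i,\tilde g_i\}$ satisfies
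$$g\le g_i+2\tau\le f_i-3\tau\le\tilde f_i-\tau<0 .$$
The constraint $g\le0$ can therefore be absorbed into the open set $O$. The shell is thus a block with walls $f_i,\tilde f_i$ in direction $i$. Symmetrically, replacing $g_i$ produces a shell with walls $\tilde g_i,g_i$.

The last current block is the core. A shell split off in direction $i$ has thickness in $[\tau,2\tau]$ in that direction. Its other thicknesses are at least $5\tau-4\tau=\tau$ and at most those of $E$. This proves (i) and (ii).

To cut a block into $m$ parts in a direction with walls $f,g$, use the walls $w_\nu=(1-\nu/m)f+(\nu/m)g$ and the conditions $w_{\nu+1}\le0\le w_\nu$, $0\le\nu<m$. Each condition implies $g\le0\le f$. So the parts are blocks, their union is the given block, and the thickness is divided by $m$. The bound in (B1) is preserved by convex combinations.

Cut a shell split off in direction $i$ in each direction $k\ne i$. Use $m_j$ parts if $k\ne i_0$, and $2^{-j}m_j$ parts if $k=i_0$. By (6), all resulting thicknesses are at most $d_{j+1}$ and at least $\tau_j/m_j=m_j\tau_{j+1}\ge5\tau_{j+1}$. The thickness in direction $i$ is at most $2^{-(j+1)}d_{j+1}$. The two shells with $i=i_0$ give $m_j^{n-1}$ parts each. The other $2(n-1)$ shells give $2^{-j}m_j^{n-1}$ parts each. This proves (iii).

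Different pieces meet only in zero sets of regular walls. ∎

The nonempty blocks obtained in (iii) form generation $j+1$. Generation $0$ has at most $Cs^{-n}$ blocks, and $\prod_j(1+(n-1)2^{-j})$ converges. Hence the number $b_j$ of blocks of generation $j$ satisfies
$$b_j\,d_j^{\,n-1}\le C\,2^j/s.\tag{9}$$

### C. Strongly convex supersets

**Lemma III.3.** Every core is convex. Let $\Delta$ be a nonempty core, or a nonempty compact convex set of diameter at most $\sqrt n\,\delta$. Then there is an $r$-convex set $\widehat\Delta$ with
$$\Delta\subseteq\widehat\Delta\subseteq\Delta+\bar B(0,n\delta^2/r).$$

*Proof.* The set $\{x\in\mathbb R^n\mid\tilde g_i\le0\le\tilde f_i\text{ for all }i\}$ is convex. The core is relatively open and closed in it, so a nonempty core equals it.

Let $(p,v)$ be a supporting pair of $\Delta$, let $y\in\Delta$, and put $\rho=(\|y-p\|^2-n\delta^2)/(2r)$. We claim that
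$$\langle v,y-p\rangle\le-2\rho.\tag{10}$$
This is trivial if $\rho\le0$, which covers the case of small diameter. Otherwise $\Delta$ is a core. For $w=(y+p)/2$, (7) gives
$$\tfrac12\big(q(y)+q(p)\big)-q(w)\ge r\rho/2 .$$
Hence $\tilde f_i(w)\ge2\rho$ and $\tilde g_i(w)\le-2\rho$. The walls are $2$-Lipschitz on $E_0'$, and $\rho\le s$. So $w+\rho v\in\Delta$, which implies (10).

By (10), $\|y-p+rv/2\|^2\le r^2/4+n\delta^2$. Thus $\Delta$ lies in the ball with center $p-rv/2$ and radius $r/2+n\delta^2/r\le r$. In direction $v$, this ball extends beyond $\Delta$ by $n\delta^2/r$. The intersection of these balls over all supporting pairs has the required properties. ∎

### D. Cost and accuracy

*Proof of Theorem III.1.* Put $\varepsilon'=\varepsilon/\sqrt n$ and $\delta=\min\{d_0,(r\varepsilon'/n)^{1/2}\}$. Then $\delta\ge c\sqrt\varepsilon$, because $\varepsilon\le s^2$. Let $J$ be the largest index with $d_J\ge\delta$. We have
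$$2^J\log(m_0/2)\le\log m_J\le\log\frac1{4\chi\delta}$$
and $m_0\ge c/s$. For small $s$ it follows that
$$2^J\le C\log(1/\varepsilon)/\log(1/s).\tag{11}$$

*The cells.* Take the cores of all blocks of generations $0,\dots,J$. Take also the intersections of the shells of generation $J$ with the closed cubes of the grid $\delta\mathbb Z^n$. Discard sets with empty interior.

Walls are affine on each grid cube. The intersection of a block with a cube is therefore relatively open and closed in a polytope given by $4n$ inequalities. So it is empty or equal to that polytope. A core is a convex union of finitely many such sets, and is a polytope as well. We have obtained a tiling of mesh at most $s$.

*The number of faces.* Let $j\le J$. Suppose $n$ regular walls, one for each direction, vary by at most $d_j$ on a subset of $E_0$, and one of them varies by at most $\delta$. By (8), that subset meets at most $C(d_j/\delta)^{n-1}$ cubes.

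This applies to the shells of generation $J$, since $2\tau_J\le d_{J+1}<\delta$. It also applies to each of the $2n$ subsets of a core on which one of its walls vanishes. These subsets cover the boundary of the core.

Let $F$ be a proper face of a core $\Delta$, and let $Q$ be a cube containing a relative interior point of $F$. Then $F\cap Q$ is one of at most $2^{4n}$ faces of $\Delta\cap Q$, and $F$ is the smallest face of $\Delta$ containing it. By (9) and (11), the total number of faces of all dimensions of all cells is therefore at most
$$C\sum_{j\le J}b_j(d_j/\delta)^{n-1}\le C\,2^Js^{-1}\delta^{1-n}\le C\Lambda(s,\varepsilon).\tag{12}$$

*The enclosures.* For each cell $\Delta$, Lemma III.3 provides an $r$-convex superset $\widehat\Delta\subseteq\Delta+\bar B(0,\varepsilon')$. Let $W=[-1,1]^n$, and let $V$ be the set of outer unit facet normals of $\Delta+W$. The polytopes $\Delta+\lambda W$, $\lambda>0$, all have these same facet normals. Thus
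$$\Delta+\lambda W=\Big\{x\ \Big|\ \langle v,x\rangle\le\max_{y\in\Delta}\langle v,y\rangle+\lambda\|v\|_1\text{ for all }v\in V\Big\}.$$
Let $\Sigma$ contain one supporting pair $(p,v)$ of $\widehat\Delta$ for each $v\in V$. Since $\|v\|_1\ge1$, we get
$$P(\Sigma)\subseteq\Delta+\varepsilon'W\subseteq\Delta+\bar B(0,\varepsilon).$$
Each facet of $\Delta+W$ is the sum of a face of $\Delta$ and one of the $3^n$ faces of $W$. So (12) proves (i).

*The attainable sets.* For a supporting pair $(p,v)$ of $\widehat\Delta$, the point $\Phi(x)$ lies in $P(\Phi^\lozenge(p,v))$ if and only if
$$\zeta(x):=\langle v,\Phi'(p)^{-1}(\Phi(x)-\Phi(p))\rangle\le0 .$$
By (3), (4) and $L_1\le1/(2r)$, this holds for all $x\in\widehat\Delta$. The first inclusion in (5) follows. Moreover, $\Phi(\widehat\Delta)$ is compact, has interior points, and is supported by a hyperplane at each boundary point. It is therefore convex [15].

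Let $\lambda=4\varepsilon'$ and let $x$ be a boundary point of $\Delta+\lambda W$. There are $(p,v)\in\Sigma$, $y\in\Delta$ and $w\in W$ such that $x=y+\lambda w$, the point $y$ maximizes $\langle v,\cdot\rangle$ on $\Delta$, and $\langle v,w\rangle\ge1$. Then $\langle v,p-y\rangle\le\varepsilon'$, so $\|y-p\|^2\le2r\varepsilon'$ by (3). For small $\varepsilon$, (4) gives
$$\zeta(x)\ge\lambda-\varepsilon'-L_1(4r\varepsilon'+2n\lambda^2)\ge\varepsilon'-32nL_1\varepsilon'^2>0 .$$
The connected set $P(\Phi^\lozenge(\Sigma))$ thus contains $\Phi(\Delta)$ and misses the boundary of $\Phi(\Delta+\lambda W)$. So it lies in $\Phi(\Delta+\lambda W)$, which proves (5). ∎

## IV. Lower bounds

We now show that the doubling of area in the construction cannot be avoided. The cells may have any shapes and sizes, so there are no generations to count. We count well separated boundary points on lines instead.

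### A. Doubling of boundaries

A *packing* is a finite or countable family of convex bodies with disjoint interiors. Its *residual set* $R$ is the complement in $\mathbb R^n$ of the union of these interiors. Tilings are packings.

Fix a ball $O=\bar B(x_0,2\rho)$ and numbers $L_2>0$ and $\varepsilon\ge0$. A packing has *short contacts* if
$$\operatorname{diam}\{x\in O\mid\operatorname{dist}(x,A)\le\eta,\ \operatorname{dist}(x,A')\le\eta\}\le L_2\sqrt\eta\tag{13}$$
for all distinct members $A,A'$ and all positive $\eta\ge\varepsilon$. Since $O$ is bounded, it suffices to check (13) for $\eta$ below a fixed threshold and then enlarge $L_2$.

Lines $l=w+\mathbb R\xi$, with $\|\xi\|=1$ and $w\perp\xi$, carry the invariant measure $d\mu=dw\,d\xi$. The lines that meet a ball of radius $t$ have measure $Ct^{n-1}$.

Let $0<t_0\le\min\{\rho/2,1/12\}$ and $t_{j+1}=64^{-j}t_j^2$. Then $t_{j+1}\le t_j/12$. The quantity $\log(64^{j+1}/t_j)$ doubles at each step, so
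$$\log(1/t_j)\le2^j\log(64/t_0).\tag{14}$$

Let $\mathcal B$ be a finite, possibly empty, family of open balls $B$ with radii $r_B\le t_0$. It will be needed for the result on Hausdorff measure. Define
$$R_j=\Big(R\cap\bar B\big(x_0,\rho+\textstyle\sum_{i<j}t_i\big)\Big)\setminus\bigcup_{r_B>t_j}B,\qquad H_j=\sum_{r_B>t_{j+1}}r_B^{\,n-1}.$$
The sets $R_j$ are compact subsets of $O$. Let $k_j(l)$ be the largest cardinality of a $t_j$-separated subset of $R_j\cap l$. This function is bounded and upper semicontinuous. Put $M_j=\int k_j\,d\mu$.

**Proposition IV.1.** If the packing has short contacts and $t_J\ge\varepsilon$, then
$$M_0\le C\Big(2^{-J}M_J+\sum_{j<J}2^{-j}H_j\Big),$$
where $C$ depends only on $n$ and $L_2$.

The proof rests on the fact that most residual points have a companion at an intermediate distance. Given $t$ and $\eta$, call $x\in R\cap l$ *isolated on $l$* if no $y\in R\cap l$ satisfies $\eta\le\|y-x\|\le t/3$.

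**Lemma IV.2.** Assume short contacts. Let $0<t\le1/12$, $0<\theta\le1$ and $\eta=\theta^6t^2\ge\varepsilon$. For every $z$, the lines that carry an isolated point in $O\cap\bar B(z,t)$ lie in a set of measure at most $C\theta t^{n-1}$.

*Proof.* Let $\mathcal A(\xi)$ consist of those members $A$ for which $A\cap\bar B(z,2t)$ contains a segment of length $t/4$ and direction $\xi$.

Suppose the directions with $A\in\mathcal A(\xi)$ have measure $\alpha$. Then the difference body of $A\cap\bar B(z,2t)$ has volume at least $\alpha(t/4)^n/n$. The Rogers–Shephard inequality [16] states that $\operatorname{vol}(D-D)\le\binom{2n}n\operatorname{vol}D$ for compact convex $D$. So $A\cap\bar B(z,2t)$ has volume at least $c\alpha t^n$. Summing over the members gives
$$\int|\mathcal A(\xi)|\,d\xi\le C .$$
The directions with $|\mathcal A(\xi)|>1/\theta$ therefore have measure at most $C\theta$. The lines with these directions that meet $\bar B(z,t)$ have measure at most $C\theta t^{n-1}$.

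Now let $|\mathcal A(\xi)|\le1/\theta$, and let $x\in O\cap\bar B(z,t)$ be isolated on a line of direction $\xi$. The two segments $x\pm[\eta,t/3]\xi$ have length at least $t/4$ and miss $R$. By connectedness, each lies in the interior of a member of $\mathcal A(\xi)$. The two members differ, since otherwise $x$ would be an interior point too.

Hence $x$ lies in one of at most $\theta^{-2}$ sets of the form (13), each of diameter at most $L_2\theta^3t$. Their projections along $\xi$ have total area at most $C\theta^{-2}(\theta^3t)^{n-1}\le C\theta t^{n-1}$. Integration over $\xi$ completes the proof. ∎

*Proof of Proposition IV.1.* Fix $j<J$ and put $t=t_j$, $\theta=2^{-j}$ and $\eta=t_{j+1}$. Let $Z$ be a maximal $t$-separated subset of $R_j$. The balls $\bar B(z,t)$, $z\in Z$, cover $R_j$.

On a line $l$, choose a $t$-separated set of $k_j(l)$ points of $R_j$. Discard those that are isolated on $l$. Each ball $\bar B(z,t)$ contains at most three of them. Pair each remaining point $x$ with a point $y\in R\cap l$ such that $\eta\le\|y-x\|\le t/3$.

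Next discard every pair that has a point in some $B\in\mathcal B$ with $r_B>\eta$. One ball removes at most three pairs. Indeed, if $r_B\le t$, the affected points $x$ lie in an interval of length $8t/3$. If $r_B>t$, they lie outside $B$ and within $t/3$ of an end point of $B\cap l$.

The points of the surviving pairs form an $\eta$-separated subset of $R_{j+1}\cap l$. Integrating over $l$ and applying Lemma IV.2, we obtain
$$M_{j+1}\ge2M_j-C\theta\,t^{n-1}|Z|-CH_j.\tag{15}$$

It remains to bound $|Z|$. By Lemma A.1 in the Appendix, the lines meeting $R\cap\bar B(z,t)$ have measure at least $ct^{n-1}$ for each $z\in Z$. Such a line meets $R_{j+1}\cap\bar B(z,t)$, or it meets $B\cap\bar B(z,t)$ for some $B$ with $r_B>\eta$. We sum both contributions over $z$.

A fixed line $l$ meets $R_{j+1}\cap\bar B(z,t)$ for at most $Ck_{j+1}(l)$ points $z$. This is because each such $z$ is within $2t$ of a largest $\eta$-separated subset of $R_{j+1}\cap l$. The first contribution is thus at most $CM_{j+1}$.

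A ball $B$ with $r_B\le t$ meets at most $C$ of the balls $\bar B(z,t)$, and contributes at most $Cr_B^{n-1}$. A ball with $r_B>t$ contains no point of $Z$. The relevant points $z$ then lie within $t$ of its boundary, so there are at most $C(r_B/t)^{n-1}$ of them. Each contributes at most $Ct^{n-1}$. Altogether,
$$t^{n-1}|Z|\le C(M_{j+1}+H_j).$$

With (15) this yields
$$2M_j\le(1+C2^{-j})M_{j+1}+CH_j .$$
Divide by $2^{j+1}$ and iterate. The claim follows because $\prod_j(1+C2^{-j})$ converges. ∎

### B. Lower bounds for quantizers

For affine systems every tiling is $0$-accurate. A bound that applies to all methods therefore needs a hypothesis on the dynamics. Ours involves the second order expression from the convexity criteria of [1].

**(H2)** There is an interior point $x_0$ of $K$ such that, for all orthonormal vectors $v,\xi$, some $\Phi\in\mathcal F$ satisfies
$$\langle v,\Gamma_\Phi\xi^2\rangle>0,\qquad\text{where }\Gamma_\Phi\xi^2:=\Phi'(x_0)^{-1}\Phi''(x_0)(\xi,\xi).$$

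The *weak form* of (H2) has $\ne0$ in place of $>0$. Both forms persist under $C^2$-small perturbations. In the plane, the weak form says that the binary cubics $\det(\xi,\Gamma_\Phi\xi^2)$ have no common real zero $\xi\ne0$. It holds as soon as two of them have nonzero resultant.

**Theorem IV.3.** Let $K$ be a box and $r>0$. There are $s_0,c>0$ such that the following holds for $0<s\le s_0$, $0<\varepsilon\le s^2$, and every tiling of mesh at most $s$. Where (1) is involved, $s_0$ and $c$ may depend on the system and on $N$.

(i) If the cells have $(r,\varepsilon)$-enclosures, the cost is at least $c\Lambda(s,\varepsilon)$.

(ii) If (H1) and (H2) hold and the tiling is $\varepsilon$-accurate, the cells have at least $c\Lambda(s,\varepsilon)$ facets in total.

(iii) If $n=2$, there are at least $c\Lambda(s,\varepsilon)$ cells in both cases. For this conclusion the weak form of (H2) suffices.

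By Theorem III.1, applied with $\varepsilon/4$ where necessary, all these bounds are attained up to constant factors.

*Proof.* We first show that a tiling with short contacts in a fixed ball $O\subseteq\operatorname{int}K$ satisfies
$$\operatorname{area}(R\cap O)\ge\frac cs\,\frac{\log(1/\varepsilon)}{\log(1/s)}.\tag{16}$$
Take $\mathcal B=\emptyset$ and $t_0=s$. Every closed segment of length $s$ meets $R$. Thus $k_0(l)\ge\lfloor\rho/(2s)\rfloor$ for all lines that meet $\bar B(x_0,\rho/2)$, and $M_0\ge c/s$.

Let $J$ be the largest index with $t_J\ge\varepsilon$. By (14), $2^{J+1}\log(64/s)\ge\log(1/\varepsilon)$. Proposition IV.1 gives $M_J\ge c2^J/s$. On the other hand, Crofton's formula gives
$$M_J\le\int|R\cap O\cap l|\,d\mu(l)=C\operatorname{area}(R\cap O).$$
This proves (16).

(i) Fix any ball $O\subseteq\operatorname{int}K$. For distinct cells $\Delta,\Delta'$, choose a unit vector $v$ and a number $\beta$ such that $\langle v,\cdot\rangle\le\beta$ on $\Delta$ and $\langle v,\cdot\rangle\ge\beta$ on $\Delta'$.

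Let $x,y$ be within $\eta\ge\varepsilon$ of both cells, and let $x',y'$ be their nearest points in $\Delta$. Then $\langle v,x'\rangle,\langle v,y'\rangle\ge\beta-2\eta$. Since $\langle v,\cdot\rangle\le\beta+\varepsilon$ on $\widehat\Delta$, the second part of (3) gives
$$\|x'-y'\|^2\le8r(2\eta+\varepsilon)\le24r\eta.\tag{17}$$
So the tiling has short contacts, and (16) holds.

Each facet of $P(\Sigma)$ lies in the hyperplane of some $(p,v)\in\Sigma$. A point of that facet is within $\varepsilon$ of some $y\in\Delta$. Then $\langle v,p-y\rangle\le\varepsilon$, so $\|y-p\|^2\le2r\varepsilon$ by (3). The facet thus has diameter at most $C\sqrt\varepsilon$. Surface area is monotone for convex bodies, so
$$\operatorname{area}(\partial\Delta)\le\operatorname{area}(\partial P(\Sigma))\le C|\Sigma|\,\varepsilon^{(n-1)/2}.$$
Sum over the cells and compare with (16).

(ii) For $x,y$ near $x_0$ define $z_\Phi(x,y)=\Phi^{-1}\big((\Phi(x)+\Phi(y))/2\big)$. This map is Lipschitz near $(x_0,x_0)$. Taylor expansion at $(x+y)/2$ gives
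$$z_\Phi(x,y)=\frac{x+y}2+\frac18\Gamma_\Phi(y-x)^2+o(\|y-x\|^2)\qquad(x,y\to x_0).$$
By (H2) and compactness there is $a>0$ such that, for all unit vectors $v,\xi$, either $|\langle v,\xi\rangle|\ge a$ or $\max_\Phi\langle v,\Gamma_\Phi\xi^2\rangle\ge16a$. Let $O$ be a sufficiently small ball about $x_0$. Then for all $x,y\in O$ and all unit vectors $v$,
$$|\langle v,y-x\rangle|\ge a\|y-x\|\quad\text{or}\quad\max_\Phi\Big\langle v,z_\Phi(x,y)-\frac{x+y}2\Big\rangle\ge a\|y-x\|^2.\tag{18}$$
Under the weak form of (H2), the same holds with the absolute value of the last inner product.

By accuracy, $z_\Phi(x,y)$ is within $\varepsilon$ of any cell that contains $x$ and $y$. Suppose $x,y\in O$ are within a small $\eta\ge\varepsilon$ of two distinct cells. By the Lipschitz property, all the points $z_\Phi(x,y)$ are within $C\eta$ of both cells. Hence these points, as well as $x$ and $y$, are within $C\eta$ of a hyperplane separating the cells. Either form of (18) now gives $\|y-x\|\le C\sqrt\eta$. So the tiling has short contacts, and (16) holds.

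If $x,y\in O$ lie in one facet with outer unit normal $v$, then (18) and accuracy give
$$a\|y-x\|^2\le\varepsilon.\tag{19}$$
Each facet therefore contributes at most $C\varepsilon^{(n-1)/2}$ to the area in (16).

(iii) In all cases we have established (13) and (16). The set $R\cap O$ is the union of the sets $\Delta\cap\Delta'\cap O$ over distinct cells. For $n=2$ these are segments of length at most $L_2\sqrt\varepsilon$. So at least $c\Lambda(s,\varepsilon)$ pairs of cells share a segment of positive length. These pairs are the edges of a planar graph on the cells, and such a graph has at most three times as many edges as vertices. ∎

### C. Packings by strongly convex sets

Let $\phi(t)=t^{n-1}/\log(1/t)$ for small $t>0$, and let $\mathcal H^\phi$ be the Hausdorff measure with gauge $\phi$.

**Theorem IV.4.** Let $r>0$.

(i) If $R$ is the residual set of a packing by $r$-convex bodies, then $\mathcal H^\phi(R\cap V)>0$ for every open set $V$ that meets $R$.

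(ii) Every box $K$ contains a packing by $r$-convex bodies with $\mathcal H^\phi(R\cap K)<\infty$.

*Proof.* (i) Choose $x_0\in R\cap V$ and $O=\bar B(x_0,2\rho)\subseteq V$. The argument for (17), with $\varepsilon=0$, shows that the packing has short contacts. Fix $t_0$. Then $M_0$ does not depend on $\mathcal B$, and it is positive by Lemma A.1.

Let $\mathcal B$ cover $R\cap O$. Then $M_J=0$ for large $J$. A ball $B$ contributes to $H_j$ only if $t_{j+1}<r_B$. By (14), this requires $2^{-j}\le2\log(64/t_0)/\log(1/r_B)$. Proposition IV.1 therefore gives
$$M_0\le C\log(64/t_0)\sum_{B\in\mathcal B}\phi(r_B).$$
Since $R\cap O$ is compact and $\phi(2t)\le C\phi(t)$ for small $t$, it follows that $\mathcal H^\phi(R\cap O)>0$.

(ii) Carry out the construction of Section III with $\delta=0$ and a fixed small $s$, through all generations. By Lemma III.3, the nonempty cores are $r$-convex. Those with interior points form a packing.

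A point of $R\cap K$ lies on the boundary of a core or in a block of every generation. Each of the countably many boundaries has finite area, and hence is $\mathcal H^\phi$-null. For every $j$, the remaining points are covered by $b_j$ sets of diameter at most $2\sqrt n\,d_j$. By (9) and $\log(1/d_j)\ge c2^j$, the numbers $b_j\,\phi(2\sqrt n\,d_j)$ are bounded. ∎

## V. Example

Consider the pendulum on a cart,
$$\dot x_1=x_2,\qquad\dot x_2=f_u(x_1)-2\gamma x_2,\qquad f_u(x_1)=-\sin x_1-u\cos x_1 .$$
We use the data of [1]: $\gamma=0.01$, sampling period $T=0.2$, and $U=\{0,2,-2\}$. Let $X=\mathbb R^2$ and $K=[-\pi,\pi]^2$. The sampled system satisfies (H1). We verify (H2) at $x_0=0$ for every $N\ge2$.

Let $\Phi$ be the time-$t$ map for a constant input $u$. Let $x(\cdot)$ be the solution starting at $0$, and let $Y(\cdot)$ be the fundamental matrix of the variational equation with $Y(0)=I$. For $\xi\ne0$, let $y(\tau)$ be the first component of $Y(\tau)\xi$. Variation of constants gives
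$$\Gamma_\Phi\xi^2=\int_0^tf_u''(x_1(\tau))\,y(\tau)^2\,Y(\tau)^{-1}e_2\,d\tau .$$
Since $\det Y(\tau)=e^{-2\gamma\tau}$, we obtain
$$\det(\xi,\Gamma_\Phi\xi^2)=I_u(t):=\int_0^te^{2\gamma\tau}f_u''(x_1(\tau))\,y(\tau)^3\,d\tau .$$

Replacing $u$ by $-u$ reverses the signs of $x$ and of $f_u''(x_1)$, and leaves $Y$ unchanged. Thus $I_{-2}=-I_2$. For orthonormal $v,\xi$ we have $\langle v,\cdot\rangle=\pm\det(\xi,\cdot)$. So it suffices to show that $I_2(T)$ and $I_2(2T)$ do not both vanish.

From $|f_2|\le\sqrt5$ we get $|x_1(\tau)|\le\sqrt5\,\tau^2/2<0.2$ on $[0,2T]$. Hence $f_2''(x_1)=\sin x_1+2\cos x_1$ is positive there. The function $w=e^{\gamma\tau}y$ is a nontrivial solution of
$$\ddot w=\big(f_2'(x_1)+\gamma^2\big)w,\qquad|f_2'|\le\sqrt5 .$$
By Sturm's comparison theorem, its zeros are at least $\pi/5^{1/4}>2T$ apart. So $y$ has constant sign on at least one of the intervals $(0,T)$ and $(T,2T)$. Consequently $I_2(T)\ne0$ or $I_2(2T)\ne I_2(T)$, and (H2) holds.

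Fix $N\ge2$ and a sufficiently small bound on the mesh. By Theorems III.1 and IV.3, the least number of cells in an $\varepsilon$-accurate tiling for the pendulum is of order
$$\varepsilon^{-1/2}\log(1/\varepsilon)\qquad(\varepsilon\to0).$$
For a grid of regular hexagons, as used in [1], (19) forces edges of length $O(\sqrt\varepsilon)$. Such a grid needs at least $c/\varepsilon$ cells.

## VI. Conclusions

We have determined, up to constant factors, the number of half-spaces that the method of [1] needs for a given accuracy on a tiling of a box. Regular grids are optimal when $\varepsilon$ is comparable to the square of the permitted mesh. For a fixed mesh bound and $\varepsilon\to0$, tilings with $O(\log\log(1/\varepsilon))$ generations of cells reduce the cost from $\varepsilon^{-n/2}$ to $\varepsilon^{-(n-1)/2}\log(1/\varepsilon)$. Under (H1) and (H2), no other method of convex over-approximation permits tilings with fewer facets, in order of magnitude.

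The logarithm is the price of cells that do not overlap. To see this, cover $K$ by cubes of side $d_0/2$ and take the cores of the concentric cubes of side $d_0$. These cores cover $K$, since $2\tau_0\le d_0/4$. The count in Section III-D bounds their cost by $Cs^{-1}\varepsilon^{-(n-1)/2}$. The output of such a quantizer, however, is ambiguous on regions much wider than $\varepsilon$.

Theorem IV.4 sharpens the results of [13] and [14] for $r$-convex bodies, because sets of $\sigma$-finite area are $\mathcal H^\phi$-null. Those papers allow more general sets, and the examples in [13] have smooth boundaries whereas ours have edges. The dimension gap in [12] and [13] concerns sets whose curvature grows as they shrink, so it is consistent with part (ii).

Our bounds are asymptotic. The constants depend on the dimension, the dynamics and the memory span, and we have not optimized them or tested the tilings numerically. For $n\ge3$ the lower bounds concern half-spaces and facets, and we do not know whether the number of cells obeys the same law. The optimal order for nonlinear systems that violate (H2) also remains to be determined in general.

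## Appendix

**Lemma A.1.** Let $R$ be the residual set of a packing, $z\in R$ and $t>0$. The lines that meet $R\cap\bar B(z,t)$ have measure at least $ct^{n-1}$, where $c>0$ depends only on $n$.

*Proof.* By translation and scaling, assume $z=0$ and $t=1$. Fix congruent balls $B_0,\dots,B_n$ in the unit ball such that $0\in\operatorname{conv}\{y_0,\dots,y_n\}$ whenever $y_i\in B_i$ for all $i$.

For any such points, one of the segments $[y_0,y_i]$ meets $R$. Otherwise their union, being connected, would lie in the interior of one member of the packing. By convexity, so would $0$.

Hence there is an index $i$ for which the pairs $(y_0,y_i)\in B_0\times B_i$ whose segment meets $R$ have measure at least $\operatorname{vol}(B_0)^2/n$. Substitute $y_i=y_0+\lambda\xi$ and $y_0=w+\alpha\xi$, where $\|\xi\|=1$, $w\perp\xi$, $0\le\lambda\le2$ and $|\alpha|\le1$. The volume element becomes $\lambda^{n-1}\,d\lambda\,d\alpha\,d\mu$. So the measure of these pairs is at most a constant times the measure of the lines that meet $R\cap\bar B(0,1)$. ∎
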